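# The exact range of Yuan's Lemma and of the classical second-order optimality condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the finite families of quadratic forms for which Yuan's Lemma holds after any common form is added to them. On an arbitrary polyhedral cone, this happens if and only if it happens on every two-dimensional section. On a subspace we classify these families explicitly: every two-dimensional face of their convex hull that is exposed by a positive definite matrix either has differences with a common linear factor or belongs to one exceptional configuration of seven forms. For nonlinear programs satisfying the Mangasarian–Fromovitz constraint qualification, or only a local error bound, this identifies exactly the constraints for which, whatever the objective function, a single Lagrange multiplier verifies the second-order condition on the whole critical cone. No complementarity assumption is made.

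**Keywords:** Quadratic forms, Yuan's Lemma, second-order optimality conditions, constraint qualifications.

## 1 Introduction

At a local minimizer satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ), each critical direction has a Lagrange multiplier for which the Hessian of the Lagrangian is non-negative along that direction. The classical second-order condition asks for one multiplier that serves all directions. This is the form relevant to algorithms, which carry a single multiplier estimate. It can fail: Arutyunov [7] and Anitescu [5] gave examples in which the critical cone is a plane.

Several assumptions exclude such examples. Using Yuan's Lemma [18], Baccari and Trad [8] treated multiplier sets that are line segments. Haeser [14] allowed the Hessians of the Lagrangian to span a space of dimension two, and Song and Xia [17] a space of dimension three containing a definite matrix. Mascarenhas [16] proved the conjecture of [4] that it suffices for the rank of the Jacobian to increase by at most one, and [2] extends this beyond MFCQ. These results concern subspaces or first-order cones inside the critical cone. For the whole cone, the usual assumptions are of constant rank type; see [2].

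Here we find a necessary and sufficient condition, in the sense of Gould and Tolle [12]: the constraints are fixed, and the conclusion must hold for every objective function. (The assumptions of [14, 17] involve the objective, so they are of a different nature.) The main point is that all obstructions are two-dimensional. If the classical condition fails for some objective, then for another objective it already fails on a plane section of the critical cone. The exact condition is therefore the segment assumption of [8], localized to planes, together with a requirement on the boundary of the cone.

Section 2 proves the reduction to planes for families of quadratic forms. Section 3 derives the optimality condition. Section 4 turns the criterion on subspaces into a finite algebraic test. Section 5 contains final remarks.

**Notation:** We identify symmetric matrices with quadratic forms, $A(x)=x^TAx$, and vectors with linear forms, $b(x)=b^Tx$. The product $ab$ of two linear forms is a quadratic form, and $\langle A,X\rangle=\operatorname{tr}(AX)$. A *plane* is a two-dimensional linear subspace. A set is *collinear* if it lies in an affine line. A *first-order cone* is the sum of a subspace and a ray; a form is non-negative on it exactly when it is non-negative on its span.

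## 2 Reduction of Yuan's Lemma to Planes

We start from the following result.

**Lemma 1 (Yuan [18]).** *If $\max\{A_1,A_2\}\ge0$ on $\mathbb R^n$, then some convex combination of $A_1$ and $A_2$ is positive semidefinite.*

Let $K\subseteq\mathbb R^n$ be a polyhedral cone, let $P=\operatorname{conv}\{A_1,\dots,A_m\}$, and put
$$\varphi(x)=\max_{A\in P}A(x),\qquad \sigma(X)=\max_{A\in P}\langle A,X\rangle .$$
The faces of $P$ on which these maxima are attained are denoted by $P_x$ and $P_X$. Their elements are called *active*.

We use three facts about polytopes freely. First, $P_{X'}\subseteq P_X$ for $X'$ near $X$. Second, $P_{tX+X'}=(P_X)_{X'}$ for large $t$. The third is linear programming duality: the maximizers of a linear function on a fibre $P\cap\pi^{-1}(r)$ of a linear map $\pi$ also maximize, on $P$, the sum of that function and a suitable linear function of $\pi$.

**Definition 1.** $P$ has the *Yuan property* on $K$ if, for every quadratic form $B$ with $B\le\varphi$ on $K$, there is $A\in P$ with $B\le A$ on $K$.

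In other words, the conclusion of Yuan's Lemma holds on $K$ for every translate $P-B$.

**Theorem 1.** *The following are equivalent.*

*(a) $P$ has the Yuan property on $K$.*

*(b) $P$ has the Yuan property on $K\cap\Pi$ for every plane $\Pi$.*

*(c) For all linearly independent $x,y\in K$:*

- *(P1) the forms active at $xx^T+yy^T$ have collinear restrictions to $\operatorname{span}\{x,y\}$;*
- *(P2) if $K\cap\operatorname{span}\{x,y\}=\operatorname{cone}\{x,y\}$, then some form of $P$ is active at both $x$ and $y$.*

A *decomposition* of $X$ is an expression $X=\sum_jx_jx_j^T$ with nonzero $x_j\in K$. These vectors necessarily span the range of $X$. Let $\mathcal C(K)$ be the closed convex cone of matrices that have a decomposition. Let $\hat\sigma(X)$ be the least value of $\sum_j\varphi(x_j)$ over decompositions, with $\hat\sigma=+\infty$ outside $\mathcal C(K)$.

The convex hull of $\{(xx^T,\varphi(x)):x\in K,\ \|x\|=1\}$ is compact. Hence the minimum is attained, and $\hat\sigma$ is sublinear and lower semicontinuous. It follows that
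$$\sigma(X)\le\hat\sigma(X)=\sup\{\langle B,X\rangle: B\le\varphi\text{ on }K\},\tag{2.1}$$
and the supremum is attained when $X\in\operatorname{int}\mathcal C(K)$.

We call $P$ *exact* at $X$ if $\sigma(X)=\hat\sigma(X)$. In that case every form of $P_X$ is active at every vector of an optimal decomposition. Conversely, $P$ is exact at $X$ if one form is active at all vectors of some decomposition.

The next lemma is the usual link between rank-one generated cones and relaxations that are exact for all objectives; compare [6].

**Lemma 2.** *$P$ has the Yuan property on $K$ if and only if it is exact on $\mathcal C(K)$.*

*Proof.* The Yuan property bounds the supremum in (2.1) by $\sigma(X)$. Conversely, assume exactness and let $B\le\varphi$ on $K$. Then $\max_{A\in P}\langle A-B,X\rangle\ge0$ for all $X\in\mathcal C(K)$ of trace one. The minimax theorem provides one $A$ for all these $X$. ∎

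Thus (b) says that $P$ is exact at the matrices of rank at most two in $\mathcal C(K)$. In particular, (a) implies (b).

**Lemma 3.** *Statements (b) and (c) are equivalent.*

*Proof.* Assume (b) and let $X=xx^T+yy^T$. An optimal decomposition contains two independent vectors, at which all forms of $P_X$ agree. Binary forms with prescribed values at two independent vectors are collinear, which gives (P1). In the situation of (P2), every decomposition of $X$ consists of multiples of $x$ and of $y$, which gives (P2).

Assume (c). Restrict all forms to a plane $\Pi$, which we may assume is spanned by $K'=K\cap\Pi$. If $K'$ is a plane or a half-plane, $\mathcal C(K')$ is the positive semidefinite cone. Otherwise $K'$ is a sector. In the basis of its edges, $\mathcal C(K')$ then consists of the positive semidefinite matrices with non-negative off-diagonal entry. In all cases, matrices of rank two have decompositions with two terms.

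It suffices to show that, for $A\in P$, no matrix $X$ of rank two spans an extreme ray of the closed pointed cone $\{X\in\mathcal C(K'):A\in P_X\}$. If $X\in\operatorname{int}\mathcal C(K')$, this cone contains all matrices near $X$ that are orthogonal to the differences of forms in $P_X$. By (P1), they fill a neighborhood of $X$ in a space of dimension at least two. If $X$ is not interior, then $K'$ is a sector and $X=xx^T+yy^T$ with $x,y$ on its edges. By (P2), $\sigma(X)=\varphi(x)+\varphi(y)$, so $A$ is active at $x$ and at $y$. In neither case is $X$ extreme. ∎

It remains to pass from planes to $K$. We first deal with the boundary.

**Lemma 4.** *Assume (b), and let $K$ have non-empty interior and at least three facets. Then one form of $P$ is active on the whole boundary of $K$.*

*Proof.* Let the facets be $K_i=\{x\in K:a_i(x)=0\}$, with $a_i\ge0$ on $K$. Their adjacency graph is the graph of a polytope of dimension at least two. So it is connected, and every facet has at least two neighbors. If $K_j,K_k$ are distinct neighbors of $K_i$, then $a_i,a_j,a_k$ are linearly independent.

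Call $x$ *generic* in $K_i$ if it is a relative interior point and any two vertices of $P$ that agree at $x$ agree on $K_i$. Such points are dense in $K_i$, and (P2) applies to generic points of two different facets.

Let $x,x'$ be generic in $K_i$, and let $q,q'$ be the restrictions to $\operatorname{span}K_i$ of the forms active at them. Applying (P2) to $x$ and to $x'$ with one generic point of $K_j$ shows that $a_j$ divides $q-q'$ on $\operatorname{span}K_i$. Using two neighbors, $q-q'$ is a scalar multiple of $a_ja_k$ there. It is non-negative at $x$ and non-positive at $x'$, so $q=q'$. Hence a form active at a generic point of $K_i$ is active on all of $K_i$.

For $i\ne j$, forms active on $K_i\cup K_j$ therefore exist, and they differ by multiples of $a_ia_j$. Let $A_{ij}$ be the largest of them on $K$. By connectedness, it suffices to prove $A_{13}=A_{23}$ whenever $K_1,K_2$ are neighbors of $K_3$.

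The three differences of $A_{12},A_{13},A_{23}$ vanish on $K_1$, $K_2$ and $K_3$, respectively. This forces
$$A_{12}-A_{13}=a_1(\beta a_3-\alpha a_2),\qquad A_{12}-A_{23}=a_2(\gamma a_3-\alpha a_1).$$
Evaluation on $K_3$ gives $\alpha\ge0$.

Suppose $\alpha>0$. Choose generic $x\in K_1$ and $y\in K_2$ close to relative interior points of $K_1\cap K_3$ and $K_2\cap K_3$. The sum of the two parentheses is negative at $x$ and at $y$. Therefore $A_{12}$ is not active anywhere in the open sector between them.

However, for small $t>0$, the only form active at $X=xx^T+yy^T+t(xy^T+yx^T)$ is $A_{12}$, because $P_X\subseteq P_x\cap P_y$ and $\langle a_1a_2,X\rangle>0$. Every decomposition of $X$ uses a vector of the open sector, contradicting exactness.

So $\alpha=0$, and $A_{12}$ is active on $K_3$. Evaluation on $K_2$ gives $\beta\ge0$, and maximality of $A_{13}$ gives $\beta\le0$. Likewise $\gamma=0$. ∎

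Now let $z\neq0$ be an interior point of $K$. Take coordinates $x=(u,s)\in\mathbb R^{n-1}\times\mathbb R$ with $z=(0,1)$, and subtract $\varphi(z)s^2$ from all forms, so that $\varphi(z)=0$. A form of $P_z$ reads $q(u)+s\,b(u)$, and we denote it by $(q,b)$. Put
$$G=\{b:(q,b)\in P_z\text{ for some }q\},\qquad Q_b=\{q:(q,b)\in P_z\},\qquad \varphi_z=\max_{A\in P_z}A .$$

A positive semidefinite matrix of rank $r$ close to $zz^T$ has a decomposition with $r$ terms. To see this, factor it as $UU^T$ with $r$ columns, and rotate the columns until their last entries are equal and positive. They then lie in $K$.

We call $z$ *split* if, for some linear form $\ell(u)$,
$$\varphi_z(u,s)=\varphi_z(u,-\ell(u))+\max_{b\in G}\,(s+\ell(u))\,b(u).\tag{2.2}$$

We call $z$ *exceptional* if $\varphi_z=\max\{H_1,H_2,H_3\}$, where $H_i=(r_i,b_i)\in P_z$, the $b_i$ are affinely independent, and
$$H_j-H_k=e_i(s+\ell_i),\qquad \ell_k-\ell_j=\kappa e_i\tag{2.3}$$
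for some linear forms $\ell_i(u)$ and some $\kappa>0$. Here $(i,j,k)$ runs over the cyclic permutations of $(1,2,3)$, and $e_i=b_j-b_k$.

Given (2.3), define linear forms $y_i$ by $y_j+y_k=(s+\ell_i)/\sqrt\kappa$. Then $y_j-y_k=\sqrt\kappa\,e_i$. So the $y_i$ are independent and, for some form $B$,
$$H_i=B+y_i^2,\qquad i=1,2,3.\tag{2.4}$$

We will also need the triangle inequalities of the cut polytope [9]:
$$T_\epsilon:=-\sum_{i<j}\epsilon_i\epsilon_jy_iy_j\le\max_iy_i^2,\qquad\epsilon\in\{\pm1\}^3.\tag{2.5}$$
They hold because $T_\epsilon$ is affine in each $y_i$ and takes the values $1$ and $-3$ at the vertices of $[-1,1]^3$.

The following lemma is the core of the proof.

**Lemma 5.** *Let $n=3$ and assume (P1).*

*(i) If $0\in G$ and $\max_{q\in Q_0}q\ge0$ on $\mathbb R^2$, then $Q_0$ contains a positive semidefinite form.*

*(ii) If $\dim G=2$, then $z$ is split or exceptional.*

*Proof.* There is a constant $N$ with the following property.

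(∗) *If $Y\succ0$, $w^TY^{-1}w\ge N\operatorname{tr}Y$ and $p=Y^{-1}w$, then the forms $q+pb$ are collinear as $(q,b)$ ranges over the maximizers of $\langle q,Y\rangle+b(w)$ on $P_z$.*

Indeed, put $\tau=w^TY^{-1}w$ and $X=\begin{pmatrix}Y&w\\w^T&\tau\end{pmatrix}$. This matrix is positive semidefinite, and its range is the plane $s=p(u)$. For large $N$, $X/\tau$ is close to $zz^T$. Hence $P_X\subseteq P_z$, and (P1) applies to $X$, giving (∗). Note also that $\|p\|^2\ge N$.

Suppose first that $\dim G\le1$ and $0\in G$. Given $Y\succ0$, duality yields $w$ such that the maximizers of $\langle q,Y\rangle$ on $Q_0$ maximize $\langle q,Y\rangle+b(w)$ on $P_z$. We may add to $w$ a large vector annihilated by $G$. By (∗), these maximizers are collinear. Lemma 3, applied to $Q_0$, proves (i). From now on $\dim G=2$.

*Step 1: affine sections.* Fix $u\ne0$ and let $Y=uu^T+\varepsilon I$. The function $b\mapsto\max_{q\in Q_b}\langle q,Y\rangle$ is concave and piecewise affine on $G$. Triangulate its graph without adding vertices, and lift each vertex to a vertex of $P_z$.

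Each triangle defines an affine map $S$ with $S(b)\in Q_b$ for $b$ in its projection. Only finitely many maps arise, over all $u$ and $\varepsilon$. Let $\dot S$ be the linear part of $S$. The three lifted vertices maximize $\langle q,Y\rangle+b(w)$ on $P_z$, where $w$ is defined by $b(w)=-\langle\dot S(b),Y\rangle$ for all $b$.

After enlarging $N$, the map $b\mapsto\dot S(b)+pb$ is injective whenever $\|p\|^2\ge N$. So (∗) forces $w^TY^{-1}w<N\operatorname{tr}Y$. If $b(u)=0$, the Cauchy–Schwarz inequality gives
$$b(w)^2\le\varepsilon\|b\|^2N\operatorname{tr}Y.$$
Let $\varepsilon\to0$ along a sequence with a constant lifted triangulation. For each of its maps we obtain $\dot S(u^\perp)(u)=0$, where $u^\perp=(u_2,-u_1)$.

The left side is a cubic form in $u$. Except for finitely many directions $u$, it must therefore vanish identically. Then $b$ divides $\dot S(b)$ for every $b\neq0$, and linearity gives $\dot S(b)=\ell b$ for a fixed linear form $\ell$. Two affine maps of this kind that agree at two points coincide, so all the triangles define the same map.

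We call the resulting maps $S(b)=q+\ell b$ *sections*. For each section there is $Y\succ0$ such that $S(b)$ maximizes $\langle\cdot,Y\rangle$ on $Q_b$ for all $b\in G$. By construction and continuity, every $u$ is *served* by a section, in the sense that
$$S(b)(u)=\max_{q\in Q_b}q(u)\quad\text{for all }b\in G .$$

*Step 2: if $\Gamma$ is an edge of $G$ with outer normal $v$ and $b\in\Gamma$, then $S(b)(v)$ is the same for all sections.* By continuity, we may assume that no vertex of $P_z$ projects to $b$. Let $Y\succ0$, and let $q\ne q'$ be maximizers of $\langle\cdot,Y\rangle$ on $Q_b$.

Apply duality to the face of $P_z$ above $\Gamma$. It gives $w_0$ and a face $F$ containing $(q,b)$ and $(q',b)$, such that $F$ is the set of maximizers in (∗) for $w=w_0+tv$ and all large $t$. By the choice of $b$, $F$ contains a point $(q'',b+e)$ with $e\ne0$ and $e(v)=0$.

By (∗), $q''-q+pe$ is a multiple of $q'-q$ for all large $t$. Subtracting two instances shows that the nonzero form $(Y^{-1}v)\,e$ is a multiple of $q'-q$. Hence $q(v)=q'(v)$.

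So all maximizers of $\langle\cdot,Y\rangle$ on $Q_b$ have the same value at $v$. This value is locally constant in $Y$, hence constant on the positive definite cone. The claim follows.

*Step 3: the two cases.* The directions served by a section are described by finitely many quadratic inequalities. So we can divide the projective line into finitely many closed arcs, each served by one section, with different sections on consecutive arcs. Keep only these sections.

Suppose they all have the same $\ell$. Then $z$ is split. By Step 2, the forms $S(0)$ agree at two independent normals, so they are collinear. Lemma 1 gives (i).

Now suppose that $\ell$ varies. At a common endpoint $v$ of two arcs, $S(b)(v)=S'(b)(v)$ for all $b\in G$. Hence $q-q'$ and $\ell-\ell'$ both vanish at $v$. Call $v$ a *break* if $\ell\ne\ell'$. At a break,
$$S(b)-S'(b)=(\ell-\ell')(b-b^*)$$
for some $b^*$. By Step 2, each edge of $G$ is parallel to $\ell-\ell'$ or lies on a line through $b^*$. There are at most two edges of each kind.

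The jumps $\ell-\ell'$ sum to zero and are pairwise non-proportional, so there are at least three breaks. A quadrilateral cannot have two edges parallel to each of three directions. Thus $G$ is a triangle, the breaks are its three normal directions, and each $b^*$ is the opposite vertex. There are no other endpoints: at such a point $q-q'$ would vanish at three normals, giving $S=S'$.

Let $b_1,b_2,b_3$ be the vertices of $G$, and let $e_i=b_j-b_k$. The three arcs are the sets $\{e_je_k\ge0\}$. Denote the corresponding sections by $S_i(b)=q_i+\ell_ib$. We have shown that
$$S_k(b)-S_j(b)=\kappa_ie_i(b-b_i),\qquad\kappa_i\neq0.$$
Since $\sum\kappa_ie_i=0=\sum e_i$, all $\kappa_i$ equal one number $\kappa$. Put $r_i=S_j(b_i)=S_k(b_i)$. Then $S_i(b_i)=r_i+\kappa e_je_k$. As $S_i$ serves $\{e_je_k\ge0\}$, we get $\kappa>0$.

The forms $H_i=(r_i,b_i)$ satisfy (2.3), and $\varphi_z$ is the maximum of the six forms $H_i$ and
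$$H_i+\kappa e_je_k=B+y_iy_j+y_iy_k-y_jy_k.$$
By (2.5), $\varphi_z=\max_iH_i$, so $z$ is exceptional.

For (i), write $0=\sum t_ib_i$ as a convex combination. Then $Q_0$ contains the box
$$\sum_it_i\,(r_i+[0,\kappa]\,e_je_k).$$
The box contains all the $S_i(0)$, so its maximum is non-negative. It satisfies (P1), because $\langle e_ie_j,Y\rangle=\langle e_ie_k,Y\rangle=0$ implies $Ye_i=0$. By Lemma 3 it contains a positive semidefinite form. ∎

*Proof of Theorem 1.* It remains to derive (a) from (b). We may assume that $K$ spans $\mathbb R^n$. We use induction on $n$; the case $n\le2$ is trivial. By lower semicontinuity of $\hat\sigma$, it suffices to prove exactness at $X\in\operatorname{int}\mathcal C(K)$.

Take an optimal decomposition $X=\sum x_jx_j^T$, and subtract from $P$ a form $B$ attaining the supremum in (2.1). Then $\varphi\ge0$ on $K$ and $\varphi(x_j)=0$ for all $j$. We must show that $\sigma(X)\ge0$.

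Suppose that all $x_j$ are boundary points of $K$. Then $K$ has at least three facets, since otherwise $a_1^2$ or $a_1a_2$ would be a nonzero form, non-negative on $K$ and orthogonal to $X$. Lemma 4 gives exactness.

Otherwise some $z=x_j$ is interior. It suffices to find a positive semidefinite form in $Q_0\subseteq P$. Since $z$ is a local minimizer of $\varphi$, we have $\max_{b\in G}b(u)\ge0$ for all $u$. Hence $0\in G$.

Let $\sigma_0,\hat\sigma_0$ be the functions associated with $Q_0$ on $\mathbb R^{n-1}$, and let $Y\succeq0$. Since $Q_0=\{A\in P:Az=0\}$, duality gives $w,\tau$ with
$$\sigma_0(Y)=\sigma\begin{pmatrix}Y&w\\w^T&\tau\end{pmatrix}.$$
This persists when $\tau$ increases, because $A(z)\le0$ on $P$, with equality on $Q_0$. For large $\tau$, the matrix
$$X_\tau=\begin{pmatrix}Y+ww^T/\tau&w\\w^T&\tau\end{pmatrix}$$
belongs to $\mathcal C(K)$ and has rank equal to $\operatorname{rank}Y+1$. Moreover, $\sigma(X_\tau)\to\sigma_0(Y)$.

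For $Y=uu^T$, (b) gives $\sigma(X_\tau)=\hat\sigma(X_\tau)\ge0$. Hence $\max_{q\in Q_0}q\ge0$. If $n=3$, Lemma 5 finishes the proof.

Let $n\ge4$ and $\operatorname{rank}Y\le2$. The induction hypothesis, applied to $K\cap\operatorname{range}X_\tau$, shows that $P$ is exact at $X_\tau$. Since $\varphi(u,s)\ge\max_{q\in Q_0}q(u)$, we obtain
$$\sigma(X_\tau)\ge\hat\sigma_0(Y+ww^T/\tau).$$
In the limit, $\sigma_0(Y)\ge\hat\sigma_0(Y)$. So $Q_0$ satisfies (b) on $\mathbb R^{n-1}$. By induction it has the Yuan property, and therefore contains a positive semidefinite form. ∎

**Example 1.** Both conditions in (c) are needed. On the plane $x_1+x_2+x_3=0$, the forms $x_1x_2,x_1x_3,x_2x_3$ have a non-negative maximum and no positive semidefinite convex combination. Here only (P1) fails. On $\mathbb R^2_+$, the forms $\pm(x_1^2-x_2^2)$ violate only (P2). Their maximum is at least $(x_1-x_2)^2$ there, but no convex combination is.

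**Example 2.** Theorem 1 is false for infinite families. Let $n\ge3$ and $P=\operatorname{conv}\{-vv^T:\|v\|=1\}$. Then $\varphi=0$, and the Yuan property holds on every hyperplane but not on $\mathbb R^n$.

It is also essential that $B$ varies. Fix $0<\varepsilon<1/n$ and let $v$ range over a sufficiently fine finite net of the unit sphere. On every hyperplane one of the forms $\varepsilon I-vv^T$ is non-negative, yet all their convex combinations have negative trace.

## 3 An Exact Second-order Constraint Qualification

Consider the problem
$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\ \ g(x)\le0,\tag{3.1}$$
with twice continuously differentiable data, feasible set $\Omega$, and Lagrangian $L=f+\lambda^Th+\mu^Tg$. Fix $x^*\in\Omega$, and let $I$ be the set of inequalities active at $x^*$. Unless stated otherwise, derivatives are taken at $x^*$.

**Definition 2.** The *error bound* holds at $x^*$ if $\operatorname{dist}(x,\Omega)\le\gamma\,(\|h(x)\|+\|\max\{g(x),0\}\|)$ for some $\gamma$ and all $x$ near $x^*$.

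This condition guarantees the existence of multipliers at local minimizers. It follows from MFCQ and from the usual constant rank qualifications [3].

The multiplier set $\Lambda$ and the critical cone
$$C=\{d:\ \nabla f^Td=0,\ \ \nabla h_i^Td=0\ \ \forall i,\ \ \nabla g_i^Td\le0\ \ \forall i\in I\}$$
depend on $f$ only through $c=\nabla f(x^*)$. Fix $c$ with $\Lambda\ne\emptyset$. Write $\Lambda=\Lambda_0+R$, where $\Lambda_0$ is a polytope and $R$ is the recession cone. Under MFCQ, $\Lambda_0=\Lambda$. Put
$$M(\lambda,\mu)=\sum_i\lambda_i\nabla^2h_i+\sum_i\mu_i\nabla^2g_i,\qquad P=M(\Lambda_0).$$
We say that $f$ has *quadratic growth* if $x^*$ is a local minimizer of $f-\varepsilon\|x-x^*\|^2$ on $\Omega$ for some $\varepsilon>0$.

The next lemma is known (see [11, 13]); we include its short proof.

**Lemma 6.** *Assume the error bound. Then $M(\eta)\le0$ on $C$ for every $\eta\in R$. If $x^*$ is a local minimizer and $\nabla f=c$, then $\nabla^2f+\varphi\ge0$ on $C$.*

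*Proof.* Let $d\in C$ and $I_d=\{i\in I:\nabla g_i^Td=0\}$. Elements of $\Lambda$ and of $R$ have $\mu_i=0$ outside $I_d$. Consider the system
$$\nabla h_i^Tw+d^T\nabla^2h_i\,d=0\ \ \forall i,\qquad\nabla g_i^Tw+d^T\nabla^2g_i\,d\le0\ \ \forall i\in I_d .$$
The error bound gives feasible points $x^*+td+\frac12t^2w_t$ with $w_t$ bounded as $t\downarrow0$. Any limit point of $w_t$ solves the system. Combining its rows with weights $\eta\in R$ gives the first claim.

For every solution $w$, the point $x^*+td+\frac12t^2w$ is within $o(t^2)$ of $\Omega$. Minimality gives $c^Tw+d^T\nabla^2f\,d\ge0$. By duality and the first claim, the least value of $c^Tw$ is $\varphi(d)$. ∎

Conversely, $\nabla^2f+\varphi>0$ on $C\setminus\{0\}$ implies quadratic growth, by the standard sufficient condition [11].

**Theorem 2.** *Assume the error bound at $x^*$. Let $W$ be a subspace and $K=C\cap W$. The following are equivalent.*

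*(a) For every $f$ with $\nabla f(x^*)=c$ for which $x^*$ is a local minimizer of (3.1), there is $(\lambda,\mu)\in\Lambda$ such that*
$$d^T\nabla^2L(x^*,\lambda,\mu)\,d\ge0\qquad\forall d\in K.\tag{3.2}$$

*(b) For every such $f$ with quadratic growth, some multiplier makes (3.2) strict for all $d\in K\setminus\{0\}$.*

*(c) $P$ satisfies (P1) and (P2) on $K$.*

*If these conditions fail, there are a plane $\Pi$ and a quadratic objective, with gradient $c$ and quadratic growth, for which no multiplier satisfies (3.2) on $K\cap\Pi$.*

*Proof.* Lemma 6 and Theorem 1 show that (c) implies (a). Applying (a) to $f-\varepsilon\|x-x^*\|^2$ gives (b).

Suppose (c) fails. By Lemma 3, there are a plane $\Pi\subseteq W$ and a form $B$ such that $B+\varphi\ge0$ on $C\cap\Pi$, while no $B+A$ with $A\in P$ is non-negative there. By compactness of $P$, the latter remains true for $B+\varepsilon\|\cdot\|^2$ with small $\varepsilon>0$.

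For large $\rho$, the form $B'=B+\varepsilon\|\cdot\|^2+\rho\operatorname{dist}(\cdot,\Pi)^2$ satisfies $B'+\varphi>0$ on $C\setminus\{0\}$. Hence
$$f(x)=c^T(x-x^*)+\tfrac12B'(x-x^*)$$
has quadratic growth. No multiplier in $\Lambda_0$ satisfies (3.2) on $C\cap\Pi$. By Lemma 6, no multiplier in $\Lambda$ does. This proves the last assertion and shows that (b) fails. ∎

Taking $W=\mathbb R^n$ gives the classical condition on the whole critical cone. Taking for $W$ the critical subspace $S(x^*)=C\cap(-C)$ gives the weak condition used by algorithms. A first-order cone in $C$ is covered by taking its span. In the last two cases (P2) is vacuous.

Theorem 2 also shows what replaces the complementarity assumption of [8]. If $\Lambda$ is a bounded segment, then $P=[A,A']$ and (P1) is automatic, so only (P2) is at stake. When $C$ has at least three facets, Lemma 4 makes this explicit: statement (a) holds on $C$ exactly when $A-A'$ does not change sign on the relative boundary of $C$.

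Next we weaken both assumptions of the theorem of Mascarenhas [16]. Let $J(x)$ have as columns the gradients at $x$ of the equality constraints and of the inequalities in $I$.

**Corollary 1.** *Let $x^*$ be a local minimizer satisfying the error bound. Suppose that every plane in $S(x^*)$ contains some $d\neq0$ such that*
$$\operatorname{rank}J(x^*+td)\le\operatorname{rank}J(x^*)+1$$
*for arbitrarily small $t>0$. Then (3.2) holds on $S(x^*)$ for some multiplier.*

*Proof.* Suppose (P1) fails for $x,y\in S(x^*)$. Then there are differences of multipliers $\eta,\eta'$ for which $M(\eta),M(\eta')$ restrict, in the basis $x,y$, to $u_1^2-u_2^2$ and $2u_1u_2$. These two forms have independent gradients at every nonzero $d\in\operatorname{span}\{x,y\}$. Hence $M(\eta)d$ and $M(\eta')d$ are independent modulo $S(x^*)^\perp=\operatorname{range}J(x^*)$.

Since $J(x^*)\eta=0$, we have $J(x^*+td)\eta/t\to M(\eta)d$, and similarly for $\eta'$. So the rank increases by at least two for every such $d$ and all small $t>0$, a contradiction. ∎

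For instance, it is enough to control the rank along one hyperplane of $S(x^*)$.

## 4 Application to Quadratically-constrained Problems

Consider the family of problems studied in [14], with an added term $B$ in the objective:
$$\text{Minimize }\ \zeta+\tfrac12B(x)\quad\text{subject to}\quad\tfrac12A_i(x)-\zeta\le0,\quad i=1,\dots,m.\tag{4.1}$$
At the origin, the multipliers form the unit simplex and $C=\mathbb R^n\times\{0\}$. The conditions of Theorem 2 on $C$ say that $P=\operatorname{conv}\{A_i\}$ has the Yuan property on $\mathbb R^n$. For the general problem (3.1), they take the same form on any subspace or first-order cone, after restricting $P$. We now classify these polytopes.

We first extend Lemma 5(ii) to all dimensions, keeping its notation.

**Lemma 7.** *Let $P$ have the Yuan property on $\mathbb R^n$, and let $z\ne0$ satisfy $\dim G\ge2$. Then $z$ is split or exceptional.*

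*Proof.* Call a plane $U\subseteq\mathbb R^{n-1}$ *good* if the restriction of $G$ to $U$ is two-dimensional. Good planes form an open dense set. By Lemma 5, applied on $U\times\mathbb R$, each good plane is of split or exceptional type.

Every $u$ for which $b(u)$ is not constant on $G$ lies in a good plane. For such $u$, the function $s\mapsto\varphi_z(u,s)$ therefore has exactly one kink $\theta(u)$. Uniqueness of the kink and continuity of $\varphi_z$ make $\theta$ continuous. On a split plane, $\theta$ is linear. On an exceptional plane it is determined by $\max_i y_i+\min_i y_i=0$, and it is not linear. In particular, the exceptional planes form an open set.

Suppose all good planes are split. Take a generic basis $v_1,\dots,v_{n-1}$ and generic coefficients $t_i$. Each partial sum of $\sum t_iv_i$ spans a good plane with the next basis vector, so $\theta(\sum t_iv_i)=\sum t_i\theta(v_i)$. Thus (2.2) holds with one linear form $\ell$ on a dense set, and hence everywhere.

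Otherwise, choose an exceptional plane $U$ containing a vector $u_0$ at which the pairs $(q(u_0),b(u_0))$ are distinct for distinct vertices $(q,b)$ of $P_z$. These vertices then have distinct restrictions to $U\times\mathbb R$. The three forms in (2.4) are restrictions of unique vertices $H_1,H_2,H_3$. Each $H_i$ is the only vertex attaining $\varphi_z$ at some point of $U\times\mathbb R$. Consequently all nearby planes are exceptional with the same triple of vertices. This argument applies to every exceptional plane containing $u_0$.

By (2.3) on the nearby planes, $H_j-H_k$ vanishes on an open subset of the hyperplane $e_i=0$. So $H_j-H_k=e_i(s+\ell_i)$ on $\mathbb R^n$, for some linear forms $\ell_i(u)$. Summing gives $\sum e_i\ell_i=0$. Since $\sum e_i=0$ and $e_1,e_2$ are independent, this forces $\ell_k-\ell_j=\kappa e_i$ for one constant $\kappa$. Restriction to $U$ shows that $\kappa>0$. Thus (2.3) and (2.4) hold on $\mathbb R^n$.

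Finally, let $v$ range over the open half-space $e_1(u_0)e_2(v)>e_2(u_0)e_1(v)$. The planes $U_v=\operatorname{span}\{u_0,v\}$ are good. The set of $v$ for which $\varphi_z=\max_iH_i$ on $U_v\times\mathbb R$ is non-empty and relatively closed. It is also open, because such a plane is exceptional with the triple $H_1,H_2,H_3$. So it is the whole half-space. These planes cover a dense set, and therefore $\varphi_z=\max_iH_i$ everywhere. ∎

Call a face of $P$ *efficient* if it equals $P_X$ for some $X\succ0$. For independent linear forms $y_1,y_2,y_3$, let $E(y)$ be the six-dimensional simplex whose vertices are $y_1^2,y_2^2,y_3^2$ and the four distinct forms $T_\epsilon$ of (2.5).

**Theorem 3.** *$P$ has the Yuan property on $\mathbb R^n$ if and only if every efficient two-dimensional face $F$ is of one of the following types.*

*(I) The differences of elements of $F$ have a common linear factor.*

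*(II) $F=B+\operatorname{conv}\{y_1^2,y_2^2,y_3^2\}$ and $B+E(y)\subseteq P$, for some quadratic form $B$ and independent linear forms $y_1,y_2,y_3$.*

*Proof. Sufficiency.* Suppose (P1) fails at a matrix $X$ of rank two with range $\Pi$, and let $\pi$ denote restriction to $\Pi$. Then $\pi(P_X)$ is a polygon. Choose a point $r$ in it that avoids all images of faces having dimension at most one. Choose $D\succ0$ with a unique maximizer on $P_X\cap\pi^{-1}(r)$.

Duality gives a symmetric $D'$ with range in $\Pi$ such that $F=(P_X)_{D+D'}$ meets $\pi^{-1}(r)$ in exactly that point. By the choice of $r$, $\pi(F)$ is a polygon with $r$ in its relative interior. Hence $\dim F=2$. Also, $F$ is exposed by $tX+D+D'\succ0$ for large $t$, so it is efficient.

The differences of elements of $F$ restrict to a two-dimensional space of forms on $\Pi$, all orthogonal to $X$. In type (I), with common factor $\ell$, this space contains the nonzero form $\ell^2|_\Pi$. This is impossible.

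In type (II), use $X$ as an inner product on the linear forms on $\Pi$. The restricted $y_i$ have a common length $\rho>0$ and are pairwise non-parallel. Choose signs so that the origin is interior to the triangle with vertices $\epsilon_iy_i$. This triangle is acute, so its orthocenter $\sum\epsilon_iy_i$ is interior to it and has length less than $\rho$. Then
$$\langle T_\epsilon,X\rangle=\tfrac12\Big(3\rho^2-\big\|\textstyle\sum\epsilon_iy_i\big\|^2\Big)>\rho^2=\langle y_i^2,X\rangle ,$$
contradicting $F\subseteq P_X$. So (P1) holds, and Theorem 1 applies.

*The simplex $E(y)$.* The average of two distinct forms $T_\epsilon$ is some $\pm y_iy_j$, and $|\langle y_iy_j,X\rangle|<\max_k\langle y_k^2,X\rangle$ for $X\succ0$. So an efficient face contains at most one $T_\epsilon$. Since
$$y_i^2-T_\epsilon=(\epsilon_iy_i+\epsilon_jy_j)(\epsilon_iy_i+\epsilon_ky_k),$$
every efficient two-dimensional face other than $\operatorname{conv}\{y_i^2\}$ is of type (I). Hence $E(y)$ has the Yuan property.

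*Necessity.* Let $P$ have the Yuan property. Let $F=P_X$, with $X\succ0$, be two-dimensional and not of type (I). Let $V$ be the span of its differences, and put $Z=\{x:F\subseteq P_x\}$.

All matrices of $V^\perp$ near $X$ expose $F$. By exactness, they have decompositions with vectors in $Z$. Therefore $Z$ spans $\mathbb R^n$, and
$$\text{every quadratic form vanishing on }Z\text{ belongs to }V.\tag{4.2}$$

Let $A,A'$ be a basis of $V$. These are coprime polynomials. We claim that $Az$ and $A'z$ are independent for some $z\in Z$. If not, (4.2) applied entrywise gives skew-symmetric matrices $\Xi,\Xi'$ with
$$Ax(A'x)^T-A'x(Ax)^T=A(x)\,\Xi+A'(x)\,\Xi' .$$
Multiplying by $x$ yields $A'(x)(A-\Xi')x=A(x)(A'+\Xi)x$. So $A(x)$ divides the linear entries of $(A-\Xi')x$. Hence $A=\Xi'$, which is impossible for a nonzero symmetric matrix.

At this point $z$, the face $F\subseteq P_z$ projects onto a two-dimensional subset of $G$. So Lemma 7 applies.

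Suppose $z$ is split. Change the coordinate $s$ so that $\ell=0$ in (2.2). At a point $(u,s)\in Z$, each $(q,b)\in F$ attains $\varphi_z$. Since $q(u)\le\varphi_z(u,0)$, the value $s\,b(u)$ is maximal over $G$. Hence $s(b-b')$ vanishes on $Z$ for all $(q,b),(q',b')\in F$. By (4.2) these forms span $V$, so $F$ is of type (I), a contradiction.

Thus $z$ is exceptional. After subtracting $B$ from $P$, we have $\varphi_z=\max_iy_i^2$, which is also the maximum of the forms in $E(y)$.

Each $H\in F$ satisfies $H\le\varphi_z$, so $H\le H'$ for some $H'\in E(y)$. On $Z$ we have $H=\varphi\ge H'$. The positive semidefinite form $H'-H$ vanishes on a spanning set, so $H=H'$. Hence $F\subseteq E(y)$.

Conversely, each $H'\in E(y)$ satisfies $H'\le\varphi$, so $H'\le H$ for some $H\in P$. Thus $\langle H',X\rangle\le\sigma(X)$, with equality only if $H'=H\in F$. Therefore $F$ is the face of $E(y)$ exposed by $X$. As it is not of type (I), $F=\operatorname{conv}\{y_i^2\}$.

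It remains to show that $T_\epsilon\in P$. Take $H\in P$ with $H\ge T_\epsilon$. At each point of $Z$ we have $y_1^2=y_2^2=y_3^2=\varphi$. So, at that point, either $\epsilon_1y_1=\epsilon_2y_2=\epsilon_3y_3$ or $T_\epsilon=\varphi=H$. If $H\ne T_\epsilon$, choose a nonzero linear form $\ell$ vanishing on the kernel of $H-T_\epsilon$. The two forms $\ell\,(\epsilon_1y_1-\epsilon_iy_i)$, $i=2,3$, vanish on $Z$, so they span $V$. This again makes $F$ of type (I). Hence $T_\epsilon=H\in P$. ∎

Theorem 3 is a finite test. For each affinely independent triple of the $A_i$, one strict semidefinite feasibility problem decides whether its affine hull cuts out an efficient face of $P$. The remaining checks use linear algebra and linear programming. Two cases are particularly simple.

- If $m\le6$, type (II) cannot occur, because $\dim P<6$.
- If no difference $A_i-A_j$ has rank two, neither type can occur. Since faces of efficient faces are efficient, the Yuan property then holds exactly when $P_X$ is a point or a segment for every $X\succ0$.

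Common linear factors already appear in the characterization of rank-one generated cones defined by two inequalities [6], which essentially contains the case $m=3$ of Theorem 3. Rank-one generated cones defined by equations are studied in [10, 15], and extreme rays of rank two are used in [15] to analyze sections of small codimension. For three forms and a fixed objective, see [1].

**Example 3.** The eight forms $\pm x_1x_2\pm x_1x_3\pm x_2x_3$ are the vertices of a cube, all of whose facets are of type (I). They therefore have the Yuan property. The forms $x_1^2,x_2^2,x_3^2$ do not have it, but they acquire it when the four forms $T_\epsilon$ are added. By (2.5), these four constraints are redundant in (4.1). By Theorem 3, each of them is needed.

## 5 Conclusions

Under an error bound, a single Lagrange multiplier verifies the second-order condition for every objective function exactly when it does so on every plane section of the critical cone. The same criterion decides when quadratic growth implies the classical sufficient condition. On the critical subspace it becomes an explicit test on two-dimensional faces.

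Example 2 shows that the reduction to planes depends on the polyhedrality of the family and does not apply to one fixed objective. We have given the explicit classification only on subspaces and first-order cones. On general polyhedral cones, the criterion is (P1)–(P2).

## References

[1] W. Ai, W. Liang and J. Yuan. On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints. arXiv:2304.04174.

[2] R. Andreani, G. Haeser, M. da Rosa and T. P. Silveira. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373.

[3] R. Andreani, G. Haeser, M. L. Schuverdt and P. J. S. Silva. Two new weak constraint qualifications and applications. *SIAM J. Optim.*, 22:1109–1135, 2012.

[4] R. Andreani, J. M. Martínez and M. L. Schuverdt. On second-order optimality conditions for nonlinear programming. *Optimization*, 56:529–542, 2007.

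[5] M. Anitescu. Degenerate nonlinear programming with a quadratic growth condition. *SIAM J. Optim.*, 10:1116–1135, 2000.

[6] C. J. Argue, F. Kılınç-Karzan and A. L. Wang. Necessary and sufficient conditions for rank-one-generated cones. *Math. Oper. Res.*, 48:100–126, 2023.

[7] A. V. Arutyunov. Perturbations of extremal problems with constraints and necessary optimality conditions. *J. Soviet Math.*, 54:1342–1400, 1991.

[8] A. Baccari and A. Trad. On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints. *SIAM J. Optim.*, 15:394–408, 2005.

[9] F. Barahona and A. R. Mahjoub. On the cut polytope. *Math. Program.*, 36:157–173, 1986.

[10] G. Blekherman, R. Sinn and M. Velasco. Do sums of squares dream of free resolutions? *SIAM J. Appl. Algebra Geom.*, 1:175–199, 2017.

[11] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer, 2000.

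[12] F. J. Gould and J. W. Tolle. A necessary and sufficient qualification for constrained optimization. *SIAM J. Appl. Math.*, 20:164–172, 1971.

[13] L. Guo, G.-H. Lin and J. J. Ye. Second-order optimality conditions for mathematical programs with equilibrium constraints. *J. Optim. Theory Appl.*, 158:33–64, 2013.

[14] G. Haeser. An extension of Yuan's Lemma and its applications in optimization. *J. Optim. Theory Appl.*, 174:641–649, 2017.

[15] R. Hildebrand. Spectrahedral cones generated by rank 1 matrices. *J. Global Optim.*, 64:349–397, 2016.

[16] W. F. Mascarenhas. A simple canonical form for nonlinear programming problems and its use. *J. Optim. Theory Appl.*, 181:456–469, 2019.

[17] M. Song and Y. Xia. Polyak's convexity theorem, Yuan's lemma and S-lemma: extensions and applications. arXiv:2108.08517.

[18] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Math. Program.*, 47:53–63, 1990.
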